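# Success Exponent by Clipping: A Short Proof of Chan's Inner Bound for the Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan [1] studied a discrete memoryless wiretap channel with finite alphabets in which the wiretapper may make exponentially many guesses of a uniformly distributed secret. His main theorem gives simultaneous lower bounds on two error exponents and on the exponent of the wiretapper's success probability. We give a short proof of this theorem, including the public message, the prefix channel and the rate reallocation. The idea is to clip the wiretapper's likelihood at a level read off from the claimed exponent. The part above the level has small mass for every codeword. The part below it is bounded, so one application of Jensen's inequality controls all guessing strategies at once. No overlap lemma, doubly exponential tail estimate or enumeration of codewords by type is needed. Chan's inner bound to the strongly achievable rates follows by an explicit choice of parameters.

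## I. Introduction

Alice wishes to send a public message to Bob and Eve, and a secret to Bob alone. In the work of Wyner [2] and of Csiszár and Körner [3], Eve's ignorance of the secret is measured by equivocation. If Eve can test candidate secrets, as she can with a password, a more direct measure is the probability that one of her candidates is right. Chan [1] called the exponential decay rate of this probability the *success exponent*. He found an inner bound to its tradeoff with the error exponents of the authorized decoders.

The error exponents in that bound are those of Körner and Sgarro [4], and the difficulty lies in the success exponent. Building on the strong converse of Dueck and Körner [5], Chan decomposes Eve's channel by conditional type. He proves an Overlap Lemma, by which many shells meet at one output only with doubly exponentially small probability. He then divides the codewords of each secret into blocks to which the lemma applies, and adds up the resulting counts.

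The closest later work is by Merhav [6], who found the exact random coding exponent for one guess and no public message. He reduces the problem to the expected maximum, over the secrets, of the number of codewords of a given joint type with the output. He evaluates this maximum by summing Chernoff bounds in three rate regimes. Other secrecy criteria have also been studied. Hayashi and Matsumoto [7] combine the exponents of [4] with an exponent of leaked mutual information. Liu, Cuff and Verdú [8] bound Eve's list size and false-alarm probability.

Like Merhav, we bound an expected maximum over the secrets, but we apply it to the likelihood itself and never count codewords by type. The definition of the claimed exponent already implies that Eve's likelihood is at most a sum of two terms. The first has exponentially small total mass. The second does not depend on the secret or on Alice's randomization. We clip the likelihood at the second term, and a maximal inequality for bounded variables finishes the proof.

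The individual tools are classical. Splitting a likelihood at a threshold is familiar from strong converses [9] and resolvability [8], [10]. The maximal inequality is a textbook argument [11, Sec. 2.5], which we reproduce. The code is the one in [1], and the error analysis is the usual union bound, with Markov's inequality used as in [12]. Our contribution is the observation that a single clipping gives the whole success exponent. The proof of the main theorem quotes only the elementary facts in Section II.

Section III sets up the problem and Section IV describes the code. Sections V and VI bound the success and error probabilities at a fixed block length. Section VII states and proves the main theorem and derives the rate region. Section VIII concludes.

## II. Preliminaries

Alphabets are finite and logarithms are natural. We write $|a|^+=\max\{0,a\}$ and $|a|^-=\min\{0,a\}$. For a distribution $Q$ and channels $V,W$, the joint distribution of input and output is $Q\circ V$, and juxtaposition denotes a cascade. The conditional divergence $D(V\|W|Q)=D(Q\circ V\|Q\circ W)$ is lower semicontinuous in $(Q,V)$. It vanishes exactly when $Q\circ V=Q\circ W$.

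Bold letters are sequences of length $n$. The type of $\mathbf s$ is $P_{\mathbf s}$. The conditional type of $\mathbf a$ given $\mathbf s$ is $P_{\mathbf a|\mathbf s}$, with uniform rows for letters absent from $\mathbf s$. The class of sequences of type $Q$ is $T_Q$, and $T_V(\mathbf s)=\{\mathbf a:P_{\mathbf a|\mathbf s}=V\}$ is a *shell* of $\mathbf s$. Entropies and mutual informations of sequences are those of their joint type.

We use the following facts [13, Sec. 1.2]. Let $\mathbf s\in\mathcal S^n$ and $K\ge(n+1)^{|\mathcal S||\mathcal A|}$. Then $\mathcal A^n$ is partitioned into at most $K$ shells of $\mathbf s$. The shell $T$ containing $\mathbf a$ satisfies

$$K^{-1}e^{nH(\mathbf a|\mathbf s)}\le |T|\le e^{nH(\mathbf a|\mathbf s)}. \tag{1}$$

For every channel $W$ from $\mathcal S$ to $\mathcal A$,

$$W^n(\mathbf a|\mathbf s)=\exp\{-n[D(P_{\mathbf a|\mathbf s}\|W|P_{\mathbf s})+H(\mathbf a|\mathbf s)]\}. \tag{2}$$

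By (1), each shell contributes at most one to the following sum, known from universal coding [14]:

$$\sum_{\mathbf a\in\mathcal A^n}e^{-nH(\mathbf a|\mathbf s)}\le K. \tag{3}$$

A constant $\mathbf s$ gives the unconditional versions.

## III. Problem formulation

### A. Transmission model

The wiretap channel is a pair of memoryless channels, $W_b$ from $\mathcal X$ to Bob's alphabet $\mathcal Y$ and $W_e$ from $\mathcal X$ to Eve's alphabet $\mathcal Z$. The public message and the secret are independent and uniform. A *code* consists of a stochastic encoder from message pairs to $\mathcal X^n$, a deterministic decoder of both messages for Bob, and a deterministic decoder of the public message for Eve. The average error probabilities of the two decoders are $e_b$ and $e_e$.

An *attack* of list size $\lambda$ assigns to each $\mathbf z\in\mathcal Z^n$ a set $\psi(\mathbf z)$ of at most $\lambda$ secrets. It may depend on the code. Its success probability $s_e$ is the probability that the list contains the true secret.

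### B. Achievable rate and exponent triples

For a sequence of codes and attacks, let $E_b,E_e,S_e$ be the lower limits of $-\frac1n\log e_b$, $-\frac1n\log e_e$ and $-\frac1n\log s_e$.

**Definition 1.** An exponent triple $(E_1,E_2,E_3)$ is *achievable* at the rates $(R_M,R_L,R_\lambda)$ if there is a sequence of codes with the following properties.

- The lower limits of its public and secret message rates are at least $R_M$ and $R_L$.
- $E_b\ge E_1$ and $E_e\ge E_2$.
- $S_e\ge E_3$ for every sequence of attacks with $\limsup\frac1n\log\lambda\le R_\lambda$.

The rate triple is *strongly achievable* if three positive exponents are achievable. All three probabilities then tend to zero. A zero exponent makes no assertion about the corresponding probability.

## IV. Coding scheme

Throughout Sections IV–VI we fix a block length $n$, a number $R_\lambda\ge0$, and positive integers

$$M=e^{nr_M},\qquad L=e^{nr_L},\qquad J=e^{nr_J}.$$

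These count the public messages $m$, the secrets $l$ and the junk values $j$. We also fix a joint type $Q=Q_0\circ Q_1$ on $\mathcal U\times\tilde{\mathcal X}$ and a prefix channel $\tilde V$ from $\mathcal U\times\tilde{\mathcal X}$ to $\mathcal X$. The value

$$K=(n+1)^{|\mathcal U||\tilde{\mathcal X}|\max\{|\mathcal Y|,|\mathcal Z|\}}$$

serves in every use of (1) and (3).

### A. Random code and decoders

Draw $\mathbf u_1,\dots,\mathbf u_M$ independently and uniformly from $T_{Q_0}$. Given these, draw each $\mathbf x_{jlm}$ independently and uniformly from $T_{Q_1}(\mathbf u_m)$. The codeword $\mathbf c_{jlm}=(\mathbf u_m,\mathbf x_{jlm})$ is uniform on $T_Q$, since all these shells have the same size.

To send $(m,l)$, Alice picks $j$ uniformly, passes $\mathbf c_{jlm}$ through $\tilde V^n$ and transmits the result. Bob and Eve thus observe the codeword through the memoryless channels

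$$\tilde W_b=\tilde VW_b,\qquad \tilde W_e=\tilde VW_e.$$

Bob finds the index $(j,l,m)$ that maximizes $I(\mathbf c_{jlm}\wedge\mathbf y)$ and outputs $(m,l)$. Eve's decoder outputs the $m$ that maximizes $I(\mathbf u_m\wedge\mathbf z)$. Ties are broken by a fixed rule.

### B. A pointwise bound on the likelihood

For a channel $V$ with input alphabet $\mathcal U\times\tilde{\mathcal X}$, let $(U,\tilde X,A)$ have distribution $Q\circ V$, and put

$$I_0(V)=I(Q_0,Q_1V)=I(U\wedge A),\qquad I_1(V)=I(Q_1,V|Q_0)=I(\tilde X\wedge A|U).$$

Define

$$
\begin{aligned}
\gamma_b(V)&=\big|I_1(V)-r_J-r_L+|I_0(V)-r_M|^-\big|^+,\\
\gamma_e(V)&=|I_0(V)-r_M|^+,\\
\gamma_s(V)&=\big|r_L-R_\lambda+|r_J-I_1(V)|^-\big|^+.
\end{aligned}
$$

The target exponents $F_b,F_e,F_s$ are given by

$$F=\min_V\,[D(V\|W|Q)+\gamma(V)] \tag{4}$$

with $(W,\gamma)$ equal to $(\tilde W_b,\gamma_b)$, $(\tilde W_e,\gamma_e)$ and $(\tilde W_e,\gamma_s)$, respectively. Each minimum is attained, by lower semicontinuity and compactness, and $0\le F\le\gamma(W)$.

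Substitute $D\ge F-\gamma$ in (2). In each of the three cases we obtain, for every $\mathbf c=(\mathbf u,\mathbf x)\in T_Q$ and every output sequence $\mathbf a$,

$$W^n(\mathbf a|\mathbf c)\le e^{-nF}\,e^{n\gamma(V)}\,e^{-nH(\mathbf a|\mathbf c)},\qquad V=P_{\mathbf a|\mathbf c}. \tag{5}$$

For this $V$ we have $I_0(V)=I(\mathbf u\wedge\mathbf a)$ and $I_1(V)=I(\mathbf x\wedge\mathbf a|\mathbf u)=H(\mathbf a|\mathbf u)-H(\mathbf a|\mathbf c)$.

## V. Success exponent

We begin with the maximal inequality.

**Lemma 1 (Largest sum).** *Let $\tau>0$, and let $\xi_{jl}$, for $1\le j\le J$ and $1\le l\le L$, be independent random variables in $[0,\tau]$ with mean $\mu$. Then*

$$\mathbb E\max_l\sum_j\xi_{jl}\le 2J\mu+\tau\log L.$$

*Proof.* Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{\xi_{jl}/\tau}\le e^{2\mu/\tau}$. Jensen's inequality and independence give

$$\exp\Big(\frac1\tau\,\mathbb E\max_l\sum_j\xi_{jl}\Big)\le\sum_l\prod_j\mathbb Ee^{\xi_{jl}/\tau}\le Le^{2J\mu/\tau}.$$

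Take logarithms. ∎

The next lemma bounds Eve's success probability by a fixed amount plus an amount $\beta$ for each guess.

**Lemma 2 (Success probability).** *There is a nonnegative function $\beta$ of the codebook such that, for every codebook, every $\lambda$ and every attack of list size $\lambda$,*

$$s_e\le Ke^{-nF_s}+\lambda\beta. \tag{6}$$

*Its mean over the random code satisfies*

$$\mathbb E\beta\le(2+K\log L)\,e^{-n(R_\lambda+F_s)}. \tag{7}$$

*Proof.* We have $F_s\le\gamma_s(\tilde W_e)\le|r_L-R_\lambda|^+$. If $r_L<R_\lambda$, then $F_s=0$ and $\beta=0$ will do. We may therefore assume that $R_\lambda+F_s\le r_L$.

The definition of $\gamma_s$ gives $e^{n\gamma_s(V)}\le1+JL\,e^{-n[R_\lambda+I_1(V)]}$. Inserting this in (5) yields, for $\mathbf c=(\mathbf u,\mathbf x)\in T_Q$,

$$\tilde W_e^n(\mathbf z|\mathbf c)\le e^{-n[F_s+H(\mathbf z|\mathbf c)]}+\tau(\mathbf z|\mathbf u),\qquad \tau(\mathbf z|\mathbf u):=JL\,e^{-n[R_\lambda+F_s+H(\mathbf z|\mathbf u)]}. \tag{8}$$

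Define the clipped likelihood and the function $\beta$ by

$$w(\mathbf z|\mathbf c)=\min\{\tilde W_e^n(\mathbf z|\mathbf c),\tau(\mathbf z|\mathbf u)\},\qquad \beta=\frac1{JLM}\sum_{m,\mathbf z}\max_l\sum_jw(\mathbf z|\mathbf c_{jlm}).$$

By (8) and (3), clipping removes mass at most $Ke^{-nF_s}$ from each distribution $\tilde W_e^n(\cdot|\mathbf c)$. Hence

$$s_e\le Ke^{-nF_s}+\frac1{JLM}\sum_{m,\mathbf z}\ \sum_{l\in\psi(\mathbf z)}\sum_jw(\mathbf z|\mathbf c_{jlm})\le Ke^{-nF_s}+\lambda\beta,$$

which is (6).

Now fix $m$ and condition on $\mathbf u_m=\mathbf u$. For each $\mathbf z$, the $JL$ variables $w(\mathbf z|\mathbf c_{jlm})$ are independent, lie in $[0,\tau(\mathbf z|\mathbf u)]$ and have a common mean $\mu(\mathbf z)$. Since $w\le\tilde W_e^n$, we have $\sum_{\mathbf z}\mu(\mathbf z)\le1$. Apply Lemma 1 for each $\mathbf z$ and sum over $\mathbf z$ using (3):

$$\frac1{JL}\sum_{\mathbf z}\mathbb E\Big[\max_l\sum_jw(\mathbf z|\mathbf c_{jlm})\,\Big|\,\mathbf u_m=\mathbf u\Big]\le\frac2L+K(\log L)\,e^{-n(R_\lambda+F_s)}.$$

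Averaging over $\mathbf u$ and $m$ gives (7), because $1/L\le e^{-n(R_\lambda+F_s)}$. ∎

*Remark.* The maximum over $l$ is taken before the expectation, so Eve's knowledge of the codebook is accounted for. The calculation in [1] holds her decision regions fixed while averaging over the codewords. Allowing them to depend on the code requires a further union bound there, which the doubly exponential estimate can supply.

## VI. Error exponents

**Lemma 3 (Error probabilities).** *The random code satisfies*

$$\mathbb Ee_b\le2K^3e^{-nF_b},\qquad \mathbb Ee_e\le K^3e^{-nF_e}.$$

Both bounds use the same estimate for a competing codeword. Let $\mathbf A$ be uniform on a shell $T$ of $\mathbf s$, and let $\mathbf y$ be fixed. By Markov's inequality, (1) and (3),

$$\Pr\{I(\mathbf A\wedge\mathbf y|\mathbf s)\ge t\}\le e^{-nt}\sum_{\mathbf a\in T}\frac{e^{nH(\mathbf a|\mathbf s)}}{|T|}\,e^{-nH(\mathbf a|\mathbf s,\mathbf y)}\le K^2e^{-nt}. \tag{9}$$

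### A. Exponent for Bob

Condition on the transmitted index $(j,l,m)$, its codeword $\mathbf c=(\mathbf u,\mathbf x)$ and the output $\mathbf y$. Put $V=P_{\mathbf y|\mathbf c}$. An error requires another index whose codeword $\mathbf c'$ satisfies

$$I(\mathbf c'\wedge\mathbf y)\ge I(\mathbf c\wedge\mathbf y)=I_0(V)+I_1(V).$$

Fewer than $JLM$ indices have a different public message. Their codewords are still uniform on $T_Q$, so (9) applies with constant $\mathbf s$.

Fewer than $JL$ other indices have the same public message. Their codewords are $(\mathbf u,\mathbf x')$ with $\mathbf x'$ uniform on $T_{Q_1}(\mathbf u)$. By the chain rule, the condition for these is $I(\mathbf x'\wedge\mathbf y|\mathbf u)\ge I_1(V)$, so (9) applies with $\mathbf s=\mathbf u$.

The conditional error probability is therefore at most

$$\min\big\{1,\ K^2JLM\,e^{-n[I_0(V)+I_1(V)]}+K^2JL\,e^{-nI_1(V)}\big\}\le2K^2e^{-n\gamma_b(V)}.$$

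Multiply by $\tilde W_b^n(\mathbf y|\mathbf c)$ and sum over $\mathbf y$. By (5) and (3), the result is at most $2K^3e^{-nF_b}$ for every $\mathbf c$.

### B. Exponent for Eve

Condition in the same way on the index, on $\mathbf c$ and on $\mathbf z$, and put $V=P_{\mathbf z|\mathbf c}$. An error requires $I(\mathbf u_{m'}\wedge\mathbf z)\ge I_0(V)$ for some $m'\ne m$. Each such $\mathbf u_{m'}$ is uniform on $T_{Q_0}$. By (9), the conditional error probability is at most

$$\min\{1,K^2Me^{-nI_0(V)}\}\le K^2e^{-n\gamma_e(V)}.$$

Averaging over $\mathbf z$ by (5) and (3) gives $K^3e^{-nF_e}$. This proves Lemma 3. ∎

## VII. Results

We now let $n$ grow and obtain the main theorem of [1].

**Theorem 1 (Inner bound to the exponent triples).** *Let $(W_b,W_e)$ be a discrete memoryless wiretap channel with finite alphabets. Let $R_M,R_L,R_\lambda,R_J\ge0$ and $R\in[0,R_L]$. Let $Q=Q_0\circ Q_1$ be any distribution on a finite set $\mathcal U\times\tilde{\mathcal X}$, and let $\tilde V$ be any channel from that set to $\mathcal X$. Then the following exponents are simultaneously achievable at the rates $(R_M,R_L,R_\lambda)$:*

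$$
\begin{aligned}
E_b&\ge\min_V\Big[D(V\|\tilde VW_b|Q)+\big|I(Q_1,V|Q_0)-R_J-R_L+R+|I(Q_0,Q_1V)-R_M-R|^-\big|^+\Big],\\
E_e&\ge\min_V\Big[D(V\|\tilde VW_e|Q)+|I(Q_0,Q_1V)-R_M-R|^+\Big],\\
S_e&\ge\min_V\Big[D(V\|\tilde VW_e|Q)+\big|R_L-R-R_\lambda+|R_J-I(Q_1,V|Q_0)|^-\big|^+\Big].
\end{aligned}
$$

*Here $V$ ranges over the channels from $\mathcal U\times\tilde{\mathcal X}$ to $\mathcal Y$ in the first line, and to $\mathcal Z$ in the other two.*

(The statement in [1] prints $\mathcal X$ for $\tilde{\mathcal X}$ in the ranges of $Q_1$ and $V$. The prefix channel requires $\tilde{\mathcal X}$.)

*Proof.* Choose joint types $Q^{(n)}\to Q$, and use the code of Section IV with

$$M=\lceil e^{nR_M}\rceil\lceil e^{nR}\rceil,\qquad L=\lceil e^{n(R_L-R)}\rceil,\qquad J=\lceil e^{nR_J}\rceil.$$

Write $F_b^{(n)},F_e^{(n)},F_s^{(n)}$ for the corresponding minima (4). By Lemmas 2 and 3, the random variable

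$$e^{nF_b^{(n)}}e_b+e^{nF_e^{(n)}}e_e+e^{n(R_\lambda+F_s^{(n)})}\beta$$

has mean at most $B_n=3K^3+2+K\log L$, which grows polynomially in $n$. Fix a codebook for which it is at most $B_n$. Then, for all list sizes and all attacks,

$$e_b\le B_ne^{-nF_b^{(n)}},\qquad e_e\le B_ne^{-nF_e^{(n)}},\qquad s_e\le\big(K+B_n\lambda e^{-nR_\lambda}\big)e^{-nF_s^{(n)}}. \tag{10}$$

To reallocate the rate $R$, write the index $m$ as $(m_0,l_0)$, with $\lceil e^{nR_M}\rceil$ values of $m_0$ and $\lceil e^{nR}\rceil$ values of $l_0$. Take $m_0$ as the public message and $(l_0,l)$ as the secret. The message rates are now at least $R_M$ and $R_L$, and neither error probability increases. A list of $\lambda$ pairs containing $(l_0,l)$ projects to a list of at most $\lambda$ values containing $l$. Hence (10) still holds.

If $\limsup\frac1n\log\lambda\le R_\lambda$, all three prefactors in (10) are $e^{o(n)}$. The right-hand sides in the theorem are the minima $F$ in (4) evaluated at the limiting parameters, namely $Q$ and $(r_M,r_L,r_J)=(R_M+R,R_L-R,R_J)$. It remains to check that $\liminf F^{(n)}\ge F$ in each case. Pass to a subsequence along which $F^{(n)}$ tends to its lower limit and the minimizers converge to some $V$. The divergence is lower semicontinuous, and $\gamma$ is continuous in $Q$, $V$ and the rates. The lower limit is therefore at least $D(V\|W|Q)+\gamma(V)\ge F$. ∎

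The rest of this section recovers the consequences for rates given in [1]. Consider finite random variables forming a Markov chain $(U,\tilde X)\to X\to(Y,Z)$, with $P_{Y|X}=W_b$ and $P_{Z|X}=W_e$. Abbreviate

$$a_Y=I(U\wedge Y),\quad a_Z=I(U\wedge Z),\quad b_Y=I(\tilde X\wedge Y|U),\quad b_Z=I(\tilde X\wedge Z|U).$$

**Theorem 2 (Inner bound to the strongly achievable rates).** *The triple $(R_M,R_L,R_\lambda)$ is strongly achievable if, for some such chain,*

$$0\le R_\lambda<R_L, \tag{11a}$$
$$R_\lambda<b_Y-b_Z, \tag{11b}$$
$$0\le R_M<a_Z, \tag{11c}$$
$$R_M+R_\lambda<a_Y+b_Y-b_Z, \tag{11d}$$
$$R_M+R_L<b_Y+\min\{a_Y,a_Z\}. \tag{11e}$$

*With $d=\min\{|\mathcal X|-1,|\mathcal Y|+|\mathcal Z|-2\}$, the region is unchanged if $U$ is required to be a function of $\tilde X$, with $|\mathcal U|\le d+4$ and $|\tilde{\mathcal X}|\le|\mathcal U|(d+2)$.*

*Proof.* Apply Theorem 1 with $Q=P_{U\tilde X}$ and $\tilde V=P_{X|U\tilde X}$. Since the minimum in (4) is attained, it is positive whenever $\gamma(W)>0$. It therefore suffices to find $R,R_J\ge0$ with

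$$
\begin{gathered}
R_\lambda+b_Z<R_L-R+R_J<b_Y,\qquad R_L-R>R_\lambda,\\
R_M+R<a_Z,\qquad R_M+R_L+R_J<a_Y+b_Y.
\end{gathered}
$$

By (11b), the interval $[R_\lambda+b_Z+\epsilon,\ b_Y-\epsilon]$ is nonempty for small $\epsilon>0$. Let $t$ be its point nearest to $R_L$, and take $R=|R_L-t|^+$ and $R_J=|t-R_L|^+$. Then $R_L-R+R_J=t$, and $R_L-R=\min\{R_L,t\}>R_\lambda$ by (11a). This gives the first line. Moreover,

$$R=|R_L-b_Y+\epsilon|^+,\qquad R_L+R_J=\max\{R_L,\ R_\lambda+b_Z+\epsilon\},$$

so the second line follows from (11c)–(11e) when $\epsilon$ is small. The restrictions on $U$ and $\tilde X$ are justified in the Appendix. ∎

The region can also be written with the inequalities of [3, Theorem 1], in strict form and with $R_\lambda$ in place of the equivocation rate. We use the same mixed auxiliary variable as [1].

**Proposition 1 (Equivalent rate region).** *The union over all chains of the regions (11) is unchanged if (11c) and (11d) are replaced by $0\le R_M<\min\{a_Y,a_Z\}$.*

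*Proof.* The new condition and (11b) imply (11c) and (11d). Conversely, suppose that (11) holds. If $R_M<a_Y$, the same chain works. Otherwise choose $\epsilon>0$ so that (11c) and (11d) still hold with $R_M+\epsilon$ in place of $R_M$. Then $a_Y+\alpha b_Y=R_M+\epsilon$ for some $\alpha\in(0,1)$.

Using an independent coin, let $U'$ equal $(U,\tilde X)$ with probability $\alpha$ and $(U,*)$ otherwise, where $*$ is a new symbol. For the chain with $U'$ in place of $U$, the informations are $a'=a+\alpha b$ and $b'=(1-\alpha)b$ at each output. Thus

$$
\begin{gathered}
R_M<a_Y'<a_Z\le a_Z',\qquad R_\lambda<(1-\alpha)b_Y-b_Z\le b_Y'-b_Z',\\
R_M+R_L<a_Y+b_Y=a_Y'+b_Y'.
\end{gathered}
$$

Together with (11a), these are the required inequalities. ∎

## VIII. Conclusion

All three exponents in Chan's inner bound follow from the pointwise inequality (5). For the decoders, its factor $e^{n\gamma}$ cancels the union bound. For the attack, the same factor supplies the level at which to clip the likelihood, and Lemma 1 bounds what remains. The resulting estimates (10) hold at every block length, have polynomial prefactors, and cover all list sizes with one code. The argument proves achievability only. It does not give Merhav's matching bound for the ensemble, and it does not decide whether the inner bound is tight.

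## Appendix: Alphabet sizes

This standard reduction, as in [1] and [3], is needed only for the last sentence of Theorem 2. We use the Fenchel–Eggleston–Carathéodory theorem in the form of the support lemma [13]: if $g$ is a continuous map from a probability simplex to $\mathbb R^k$, then every convex combination of values of $g$ equals a convex combination of at most $k$ values of $g$.

The distributions of $Y$ and of $Z$ are determined by $d$ linear functions of the distribution of $X$. One may use either its own free coordinates or those of the two output distributions.

First apply the lemma to the mixture over $u$ of the distributions $P_{\tilde XX|U=u}$. Let $g$ consist of these $d$ functions and $H(Y)$, $H(Z)$, $I(\tilde X\wedge Y)$, $I(\tilde X\wedge Z)$. This leaves at most $d+4$ values of $U$ and preserves $a_Y,a_Z,b_Y,b_Z$.

Next, for each $u$, apply it to the mixture over $\tilde x$ of the distributions $P_{X|U=u,\tilde X=\tilde x}$. Let $g$ consist of the $d$ functions and $H(Y)$, $H(Z)$. This leaves at most $d+2$ values of $\tilde X$ for each $u$. It preserves both output distributions given $u$ and both output entropies given $(U,\tilde X)$, hence again the four informations. Finally, replace $\tilde X$ by $(U,\tilde X)$.
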